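# $S$-estimators and a convex relaxation for principal components of Gaussian functional data with cellwise outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the best $q$-dimensional approximation of a Gaussian process when, at each time point, an adversary may replace a fraction $\epsilon\le 1/8$ of the $n$ sampled values. Every curve may then be contaminated. The covariance operator is arbitrary: we assume no incoherence, smoothness, eigengap or low rank.

We first show that the criterion of Boente and Salibián-Barrera, with free scores and an upper semicontinuous scale, is Fisher-consistent at all Gaussian laws if and only if the scale dominates the normal-scores scale. No $M$-scale with a bounded loss does. With the normal-scores scale and a rank transformation, the square root of the proportion of unexplained variability exceeds its optimum, in expectation, by $O(\delta)$, where $\delta=\epsilon\log(1/\epsilon)+\sqrt{(q+\log n)/n}$. For small $\epsilon$ and $q\ge\epsilon^{-1}\log(1/\epsilon)$, no estimator has a smaller order of worst-case bias, logarithm included.

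We then give a convex relaxation that is solvable in polynomial time. After random rounding it yields $2q$ components whose expected unexplained proportion is within $O(\delta^2)$ of that of the best $q$ components. An excess of order $\epsilon^2$ is unavoidable with any fixed number of components.

**Key Words:** Cellwise outliers, Convex relaxation, Functional data analysis, Minimax bias, Principal components, $S$-estimator.

**AMS Subject Classification:** 62G35, 62H25, 62C20.

## 1 Introduction

Principal components summarize a sample of curves by the linear space of a given dimension that predicts them best. Most robust versions, such as the projection-pursuit estimators of Bali *et al.* (2011), assume that a majority of the curves are free of outliers. Errors in functional data are often local, however. A pollution monitor may fail for a few minutes on almost every day, and its failures may depend on the concentration being measured. Most readings at each time of day are then correct, although hardly any daily curve is. This is the cellwise contamination of Alqallaf *et al.* (2009), here with no independence assumption.

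Boente and Salibián-Barrera (2015) proposed a criterion that seems suited to this situation. They minimize the sum, over coordinates, of squared robust scales of the residuals of a rank-$q$ fit. Their paper contains two versions of it. In their definition (2), and in their algorithm, the scores are free parameters. In their consistency theory the scores are orthogonal projections. The difference matters for cellwise outliers, because a projection spreads one bad value over the whole residual curve. They conclude by asking whether a convex relaxation of (2) can have comparable robustness and statistical properties.

Related fits with free scores were studied by Maronna and Yohai (2008) and by Centofanti *et al.* (2024), who derive influence functions and an asymptotic distribution. Hubert *et al.* (2026) review the area. Lounici and Pacreau (2023) bound the error of covariance estimators when the contaminated cells are independent of the data. Liu *et al.* (2021) study means under adversarial cellwise corruption, and Awasthi *et al.* (2020) study principal components under adversarial perturbations of bounded size. When whole observations are replaced, the minimax bias for a Gaussian covariance has order $\epsilon$ (Chen *et al.*, 2018), and efficient algorithms reach $\epsilon\log(1/\epsilon)$; see Novikov (2025) and the references there.

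The convex methods of Candès *et al.* (2011), Chandrasekaran *et al.* (2011) and Hsu *et al.* (2011) recover an incoherent low-rank matrix. For adversarially placed errors, the guarantees in this line of work require a contaminated fraction of order at most $1/q$. Agarwal *et al.* (2012) and Klopp *et al.* (2017) replace incoherence by a bound on the entries. Their squared error is linear in $\epsilon$, which is optimal for recovering the matrix itself.

We show that for Gaussian data the approximating *space* can be found much more accurately, for every covariance and with no restriction linking $\epsilon$ to $q$. For a process of rank $q$, the squared error due to contamination is $O(\epsilon^2\log^2(1/\epsilon))$. This rate is attained by the free-score criterion with a suitable scale, and it is exactly minimax when $\epsilon$ is small and $q\ge\epsilon^{-1}\log(1/\epsilon)$. A convex relaxation satisfies the same bound with spare components. This answers the question of Boente and Salibián-Barrera for the Gaussian model, provided that such components are allowed. Neither estimator needs to know $\epsilon$.

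Section 2 characterizes the scales for which free scores give Fisher consistency. Section 3 defines the estimator for functional data and proves that its bias has optimal order. Section 4 treats the convex relaxation, and Section 5 lists what remains open. All proofs are in the Appendix. Throughout, $C$ and $c$ denote positive absolute constants.

## 2 $S$-estimators with free scores in $\mathbb R^p$

A *scale* assigns to each square-integrable random variable $R$ a number $\sigma(R)\ge0$ that depends only on the law of $|R|$. We require that $\sigma(aR)=|a|\sigma(R)$, that $\sigma(g)=1$ for $g\sim N(0,1)$, and that $\sigma$ be upper semicontinuous for the quadratic Wasserstein distance. An example is the $M$-scale $\inf\{s>0:\mathbb E\rho(R/s)<b\}$, where $\rho$ is a continuous $\rho$-function with supremum 1, $0<b<1$, and $\rho$ is tuned to the normal law.

For $x\sim N_p(0,\Sigma)$ and a linear space $\mathcal L$, the population criterion with free scores is
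$$\Psi_\sigma(\mathcal L)=\inf_z\ \sum_{j=1}^p\sigma^2(x_j-z_j),$$
where $z$ ranges over the square-integrable functions of $x$ with values in $\mathcal L$. We call $\sigma$ *Fisher-consistent* if the span $\mathcal L_q$ of the first $q$ eigenvectors of $\Sigma$ minimizes $\Psi_\sigma$ over spaces of dimension $q$, for all $q<p$ and all $\Sigma$ with $\lambda_q>\lambda_{q+1}$.

The *normal-scores scale* is
$$\sigma_{\rm N}(R)=\int_0^1F_{|R|}^{-1}(v)\,\Phi^{-1}\Big(\frac{1+v}2\Big)\,dv=\sup\mathbb E|Rg|, \tag{1}$$
where the supremum is over all couplings of $R$ with $g\sim N(0,1)$. The second expression shows that $\sigma_{\rm N}$ is a norm and that $\sigma_{\rm N}^2(R)\le\mathbb ER^2$. Its sample version is a sorted $\ell_1$ norm of the kind used by Bogdan *et al.* (2015), and is related to the statistic of Shapiro and Francia (1972).

**Theorem 2.1.** *A scale $\sigma$ is Fisher-consistent if and only if $\sigma(R)\ge\sigma_{\rm N}(R)$ for all $R$. In that case $\Psi_\sigma(\mathcal L)=\operatorname{tr}\{(I-P_{\mathcal L})\Sigma\}$ for every $\mathcal L$, where $P_{\mathcal L}$ is the orthogonal projection onto $\mathcal L$.*

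The $M$-scales above vanish at the indicator of an event of probability less than $b$, so none of them is Fisher-consistent. This does not contradict the propositions of Boente and Salibián-Barrera (2015), which concern projected scores. It shows that those propositions do not extend to their criterion (2).

The failure is already visible when $p=2$, $q=1$ and $b=1/2$. On any line other than the axes, we can fit $x_1$ exactly when $x_1>0$ and fit $x_2$ exactly otherwise. Both residual scales are then zero.

Thus $\sigma_{\rm N}$ is the smallest scale that can be used. It is still unbounded, so protection against very large values has to come from a preliminary transformation.

## 3 $S$-estimators in the functional setting

Let $\mathcal H=L^2(T,\nu)$ be separable, with $\nu$ a $\sigma$-finite measure. This covers curves, images, vectors in $\mathbb R^p$ and sequences of basis coefficients. Let $X_1,\dots,X_n$ be independent copies of a Gaussian element of $\mathcal H$ with unknown mean and covariance operator $\Gamma\ne0$. Denote the eigenvalues of $\Gamma$ by $\lambda_1\ge\lambda_2\ge\cdots$.

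**Definition 3.1.** *Measurable functions $Y_1,\dots,Y_n$ are an $\epsilon$-contamination of the sample if*
$$\#\{i:Y_i(t)\ne X_i(t)\}\le\epsilon n\quad\text{for almost every }t.$$
*The positions and values of the changes may depend on the whole sample and on additional randomness.*

Replacing $\epsilon n$ entire curves is a special case. We assess a space by its proportion of unexplained variability,
$$u(\mathcal L)=\frac{\operatorname{tr}\{(I-P_{\mathcal L})\Gamma\}}{\operatorname{tr}\Gamma},\qquad u_q=\min_{\dim\mathcal L=q}u(\mathcal L)=\frac{\sum_{j>q}\lambda_j}{\operatorname{tr}\Gamma}.$$

Let $\mathcal E$ be $\mathbb R^n$ with inner product $n^{-1}\sum_i r_ir_i'$ and norm $|r|$. For $r\in\mathcal E$, the scale $\sigma_{\rm N}(r)$ is that of the empirical distribution of its entries.

An array $Z=(Z_1,\dots,Z_n)\in\mathcal H^n$ is both a function $t\mapsto Z(t)\in\mathcal E$ and the operator $v\mapsto(\langle Z_i,v\rangle)_i$ from $\mathcal H$ to $\mathcal E$. Its Hilbert–Schmidt, operator and nuclear norms are written $\|Z\|$, $\|Z\|_{\rm op}$ and $\|Z\|_*$. The criterion is the square of the norm
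$$\|Z\|_\sigma=\Big\{\int\sigma_{\rm N}^2(Z(t))\,d\nu(t)\Big\}^{1/2}\le\|Z\|.$$

We first replace the data by rescaled normal scores, as is done for the Gaussian rank correlation (Boudt *et al.*, 2012). Let $F_t$ be the empirical distribution of $Y_1(t),\dots,Y_n(t)$, and let $k_i(t)$ be the rank of $Y_i(t)$, with ties broken by index. Put
$$a_k=n\int_{(k-1)/n}^{k/n}\Phi^{-1}(v)\,dv,\qquad \hat s(t)=\frac{\int_{1/2}^{3/4}\{F_t^{-1}(v)-F_t^{-1}(1-v)\}\,dv}{2\int_{1/2}^{3/4}\Phi^{-1}(v)\,dv},\qquad \widetilde Y_i(t)=\hat s(t)\,a_{k_i(t)}.$$
Then choose
$$\widehat Z\in\operatorname{argmin}\big\{\|\widetilde Y-Z\|_\sigma:\ \operatorname{rank}Z\le q,\ \|Z\|\le2\|\widetilde Y\|\big\}. \tag{2}$$
A minimizer exists because the feasible set is weakly compact and the objective is convex and continuous. The $S$-estimator $\widehat{\mathcal L}_{\rm S}$ is any space of dimension $q$ that contains $\widehat Z_1,\dots,\widehat Z_n$. With the convention $0\log(1/0)=0$, write
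$$\delta_q=\epsilon\log(1/\epsilon)+\sqrt{(q+\log n)/n}.$$

**Theorem 3.1.** *For every Gaussian law on $\mathcal H$, every $1\le q\le\dim\mathcal H$ and every $\epsilon$-contamination with $\epsilon\le1/8$,*
$$\mathbb E\sqrt{u(\widehat{\mathcal L}_{\rm S})}\le\sqrt{u_q}+C\delta_q .$$

The transformation alone does not give this bound. Let $X$ equal one standard normal variable on $J=[0,1-\epsilon/4]$ and an independent one on the rest of $[0,1]$, so that $u_2=0$. With probability $\epsilon/2$, change the sign of a curve on the left half of $J$. The marginal laws are unchanged, but a spurious eigenvalue $\epsilon|J|/2>\epsilon/4$ appears. The first two classical principal components of $\widetilde Y$ therefore have $u\to\epsilon/4$, whereas Theorem 3.1 gives a limiting error $O(\epsilon\log(1/\epsilon))$ for $\sqrt u$.

### 3.1 Optimality

In the next result, the supremum is over Gaussian laws and their $\epsilon$-contaminations. The infimum is over all estimators of the stated dimension, including randomized ones that know $\epsilon$.

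**Theorem 3.2.** *Let $\mathcal H=L^2[0,1]$, or let $\mathcal H=\mathbb R^p$ with $p\ge2q$ in (a) and $p\ge4m/\epsilon^2$ in (b).*

*(a) There is an absolute $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $q\ge\epsilon^{-1}\log(1/\epsilon)$,*
$$\liminf_{n\to\infty}\ \inf_{\dim\widehat{\mathcal L}=q}\ \sup\ \Big\{\mathbb E\sqrt{u(\widehat{\mathcal L})}-\sqrt{u_q}\Big\}\ge c\,\epsilon\log(1/\epsilon).$$
*This holds even if $\Gamma$ is known to have rank $q$.*

*(b) For $0<\epsilon\le1/8$ and $m\ge q\ge1$,*
$$\liminf_{n\to\infty}\ \inf_{\dim\widehat{\mathcal L}=m}\ \sup\ \big\{\mathbb E\,u(\widehat{\mathcal L})-u_q\big\}\ge\epsilon^2/4 .$$

In the range of part (a), the minimax bias therefore has exact order $\epsilon\log(1/\epsilon)$, and (2) attains it. The logarithm is necessary even with unlimited computation. The proof couples two Gaussian vectors of different ranks by altering rare cells. These cells both take large values and point in a favourable direction, and each property contributes a factor $\sqrt{\log(1/\epsilon)}$.

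## 4 A convex relaxation

Fix the number $m\le\dim\mathcal H$ of components to be returned. Let $\|Z\|_{(m)}$ be the sum of the $m$ largest singular values of $Z$. This norm equals the nuclear norm on fits of rank at most $m$. We replace the rank constraint in (2) by a penalty:
$$\min_{\|Z\|\le2\|\widetilde Y\|}\ \big\{2\sqrt m\,\|\widetilde Y-Z\|_\sigma+\|Z\|_{(m)}\big\}. \tag{3}$$
We have $\|Z\|_{(m)}=\max_{W\in\mathcal W}\langle W,Z\rangle$, where $\mathcal W=\{W\in\mathcal H^n:\|W\|_{\rm op}\le1,\ \|W\|_*\le m\}$. Hence (3) is a convex–concave saddle problem for
$$\Lambda(Z,W)=2\sqrt m\,\|\widetilde Y-Z\|_\sigma+\langle W,Z\rangle.$$
Take any feasible pair $(\widehat Z,\widehat W)$ with
$$\max_{W\in\mathcal W}\Lambda(\widehat Z,W)-\min_{\|Z\|\le2\|\widetilde Y\|}\Lambda(Z,\widehat W)\le n^{-2}\|\widetilde Y\|. \tag{4}$$

The components are read from the dual variable. Write $M=(\widehat W^*\widehat W)^{1/2}=\sum_l\theta_l\,\psi_l\otimes\psi_l$ with orthonormal $\psi_l$, so that $0\le\theta_l\le1$ and $\sum_l\theta_l\le m$. Draw $U$ uniformly from $[0,1)$, and retain $\psi_l$ if the interval $[\sum_{i<l}\theta_i,\sum_{i\le l}\theta_i)$ meets $U+\mathbb Z$. At most $m$ functions are retained, and $\psi_l$ is retained with probability $\theta_l$. Let $\widehat{\mathcal L}_{\rm C}$ be a space of dimension $m$ that contains them.

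Random rounding of such operators was used for principal components by Warmuth and Kuzmin (2008). Allowing extra rank is also customary in entrywise $\ell_1$ approximation (Song *et al.*, 2017).

**Theorem 4.1.** *For every Gaussian law on $\mathcal H$, every $\epsilon$-contamination with $\epsilon\le1/8$, and all $0\le q<m$,*
$$\mathbb E\,u(\widehat{\mathcal L}_{\rm C})\le u_m+C\delta_m\sqrt{\frac{m\,(u_q-u_m)}{m-q}}+\frac{Cm}{m-q}\,\delta_m^2 .$$
*Consequently, with a larger $C$,*
$$\mathbb E\,u(\widehat{\mathcal L}_{\rm C})\le\min_{0\le q<m}\Big\{u_q+\frac{Cm}{m-q}\Big(\epsilon^2\log^2\frac1\epsilon+\frac{m+\log n}n\Big)\Big\}. \tag{5}$$

With $m=2q$, or any fixed proportion of spare components, the excess over $u_q$ is $O(\delta_q^2)$. The coefficient of $u_q$ is one. By Theorem 3.2(b), the dependence on $\epsilon$ is optimal up to the logarithmic factor.

### 4.1 Algorithm

Suppose that $T$ consists of $p$ design points, and rescale so that $\|\widetilde Y\|=1$. The two feasible sets have radii at most $2$ and $\sqrt m$. On them, $\Lambda$ is $3\sqrt m$-Lipschitz in $Z$ and $2$-Lipschitz in $W$. The averaged iterates of projected subgradient descent–ascent therefore have duality gap at most $C\sqrt{m/k}$ after $k$ steps (Bubeck, 2015, Section 5.2). Thus $Cmn^4$ steps give (4), whatever the value of $p$.

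Each step sorts the $p$ columns of the residual to obtain a subgradient. It projects onto $\mathcal W$ through one singular value decomposition of an $n\times p$ matrix. The total cost is polynomial in $n$ and linear in $p$, and no random starts are needed. We have not tried to optimize the number of steps.

## 5 Concluding Remarks

With free scores, Fisher consistency at Gaussian laws rules out bounded $M$-scales and singles out the normal-scores scale as the smallest possible choice. With that scale, the criterion has minimax bias of optimal order in the range of Theorem 3.2(a). Its convex relaxation keeps the guarantee at the price of spare components.

Three questions remain open. Our finite-sample results assume a Gaussian central model, and do not cover the elliptical laws without moments considered by Boente and Salibián-Barrera (2015). We do not know whether Theorem 3.1 can be matched in polynomial time with exactly $q$ components for every $\Gamma$. Nor do we know whether the factor $\log^2(1/\epsilon)$ in (5) is needed when $m=2q$.

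## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). "Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions". *Annals of Statistics*, **40**, 1171–1197.

Alqallaf, F., Van Aelst, S., Yohai, V. J. and Zamar, R. H. (2009). "Propagation of outliers in multivariate data". *Annals of Statistics*, **37**, 311–331.

Amit, Y. (1996). "Convergence properties of the Gibbs sampler for perturbations of Gaussians". *Annals of Statistics*, **24**, 122–140.

Awasthi, P., Chen, X. and Vijayaraghavan, A. (2020). "Estimating principal components under adversarial perturbations". arXiv:2006.00602.

Bali, J. L., Boente, G., Tyler, D. E. and Wang, J.-L. (2011). "Robust functional principal components: a projection-pursuit approach". *Annals of Statistics*, **39**, 2852–2882.

Bobkov, S. and Ledoux, M. (2019). "One-dimensional empirical measures, order statistics, and Kantorovich transport distances". *Memoirs of the AMS*, **261**(1259).

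Boente, G. and Salibián-Barrera, M. (2015). "$S$-estimators for functional principal component analysis". *Journal of the American Statistical Association*, **110**, 1100–1111.

Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E. J. (2015). "SLOPE: adaptive variable selection via convex optimization". *Annals of Applied Statistics*, **9**, 1103–1140.

Boudt, K., Cornelissen, J. and Croux, C. (2012). "The Gaussian rank correlation estimator: robustness properties". *Statistics and Computing*, **22**, 471–483.

Bubeck, S. (2015). "Convex optimization: algorithms and complexity". *Foundations and Trends in Machine Learning*, **8**, 231–357.

Candès, E. J., Li, X., Ma, Y. and Wright, J. (2011). "Robust principal component analysis?". *Journal of the ACM*, **58**(3), 1–37.

Centofanti, F., Hubert, M. and Rousseeuw, P. J. (2024). "Robust principal components by casewise and cellwise weighting". arXiv:2408.13596.

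Chandrasekaran, V., Sanghavi, S., Parrilo, P. and Willsky, A. (2011). "Rank-sparsity incoherence for matrix decomposition". *SIAM Journal on Optimization*, **21**, 572–596.

Chen, M., Gao, C. and Ren, Z. (2018). "Robust covariance and scatter matrix estimation under Huber's contamination model". *Annals of Statistics*, **46**, 1932–1960.

Davidson, K. R. and Szarek, S. J. (2001). "Local operator theory, random matrices and Banach spaces". In *Handbook of the Geometry of Banach Spaces I*, 317–366.

Hsu, D., Kakade, S. M. and Zhang, T. (2011). "Robust matrix decomposition with sparse corruptions". *IEEE Transactions on Information Theory*, **57**, 7221–7234.

Hubert, M., Raymaekers, J. and Rousseeuw, P. J. (2026). "Cellwise outliers". arXiv:2604.14182.

Klopp, O., Lounici, K. and Tsybakov, A. B. (2017). "Robust matrix completion". *Probability Theory and Related Fields*, **169**, 523–564.

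Koltchinskii, V. and Lounici, K. (2017). "Concentration inequalities and moment bounds for sample covariance operators". *Bernoulli*, **23**, 110–133.

Liu, Z., Park, J., Rekatsinas, T. and Tzamos, C. (2021). "On robust mean estimation under coordinate-level corruption". In *Proceedings of ICML*.

Lounici, K. and Pacreau, G. (2023). "Robust covariance estimation with missing values and cell-wise contamination". arXiv:2306.00752.

Maronna, R. and Yohai, V. (2008). "Robust low-rank approximation of data matrices with elementwise contamination". *Technometrics*, **50**, 295–304.

Novikov, G. (2025). "Nearly optimal robust covariance and scatter matrix estimation beyond Gaussians". arXiv:2502.06564.

Shapiro, S. S. and Francia, R. S. (1972). "An approximate analysis of variance test for normality". *Journal of the American Statistical Association*, **67**, 215–216.

Song, Z., Woodruff, D. P. and Zhong, P. (2017). "Low rank approximation with entrywise $\ell_1$-norm error". In *Proceedings of STOC*.

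Steinhardt, J., Charikar, M. and Valiant, G. (2018). "Resilience: a criterion for learning in the presence of arbitrary outliers". In *Proceedings of ITCS*.

Villani, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society.

Warmuth, M. K. and Kuzmin, D. (2008). "Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension". *Journal of Machine Learning Research*, **9**, 2287–2320.

Zanella, G. (2020). "Informed proposals for local MCMC in discrete spaces". *Journal of the American Statistical Association*, **115**, 852–865.

## A Appendix

### A.1 Fisher consistency

PROOF OF THEOREM 2.1. Suppose that $\sigma\ge\sigma_{\rm N}$, and put $y=(I-P_{\mathcal L})x$. Each $y_j$ is normal. For any $z$ with values in $\mathcal L$, (1) gives
$$\mathbb E|y|^2=\sum_j\mathbb E\,y_j(x_j-z_j)\le\sum_j(\mathbb Ey_j^2)^{1/2}\sigma_{\rm N}(x_j-z_j)\le(\mathbb E|y|^2)^{1/2}\Big\{\sum_j\sigma^2(x_j-z_j)\Big\}^{1/2}.$$
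Hence $\Psi_\sigma(\mathcal L)\ge\mathbb E|y|^2$, and $z=P_{\mathcal L}x$ gives equality.

Conversely, suppose that $\sigma(R)<\sigma_{\rm N}(R)=1$. Let $f$ be the odd nondecreasing function for which $|f(g)|$ has the law of $|R|$. Then $\mathbb E\,gf(g)=1$, so $h(g)=f(g)-g$ contains only Hermite terms of degree at least three. For jointly normal standard variables $g,g'$ with correlation $r$, it follows that $|\mathbb E\,h(g)h(g')|\le|r|^3\,\mathbb Eh^2(g)$.

Take $p=2^k$ and index the coordinates by $s\in\{-1,1\}^k$. The matrix with entries $Q_{ss'}=\langle s,s'\rangle/p$ is an orthogonal projection of rank $k$. Let $\mathcal L=\ker Q$ and $x\sim N_p(0,I)$. The variables $g_s=\sqrt{p/k}\,(Qx)_s$ are standard normal, with correlations $r_{ss'}=\langle s,s'\rangle/k$.

Put $H_s=\sqrt{k/p}\,h(g_s)$ and $z=(I-Q)(x-H)\in\mathcal L$. Then
$$x_s-z_s=\sqrt{k/p}\,f(g_s)-(QH)_s,\qquad \mathbb E|QH|^2\le\frac{k^2}{p^2}\sum_{s,s'}r_{ss'}^4\,\mathbb Eh^2(g)\le3\,\mathbb Eh^2(g).$$
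Coordinatewise multiplication by a sign vector acts transitively on the indices and preserves the construction. So the variables $\sqrt{p/k}\,(x_s-z_s)$ have a common law, which is within Wasserstein distance $O(k^{-1/2})$ of that of $f(g)$. Upper semicontinuity gives $\sum_s\sigma^2(x_s-z_s)<k$ for large $k$.

Now multiply $q=p-k$ of the coordinates of $x$ by $1+\eta$, and keep the same $z$. For small $\eta>0$ we still have $\Psi_\sigma(\mathcal L)<k$. The new covariance has $\lambda_q>\lambda_{q+1}$, and $\mathcal L_q$ is a coordinate space. Any fit in $\mathcal L_q$ leaves $k$ standard normal residuals, so $\Psi_\sigma(\mathcal L_q)\ge k$. □

### A.2 Upper bounds

The estimators are unaffected by translating or rescaling the data, so we take mean zero and $\operatorname{tr}\Gamma=1$. Since $u\le1$, we may assume that $\delta_q$ (or $\delta_m$) is below any given absolute constant. All random bounds below depend only on the clean sample, and so hold for all contaminations simultaneously.

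Write $X_i=\sum_j\lambda_j^{1/2}\xi_{ij}\phi_j$, with orthonormal $\phi_j$ and independent standard normal $\xi_{ij}$. Let $\ell^2$ be indexed like the $\phi_j$, and define
$$Vv=(\langle\phi_j,v\rangle)_j,\qquad A=\operatorname{diag}(\lambda_j^{1/2})\,V,\qquad \Xi\beta=\Big(\sum_j\xi_{ij}\beta_j\Big)_i\in\mathcal E.$$
For a fixed Hilbert–Schmidt operator $K$ into $\ell^2$, the operator $\Xi K$ is almost surely well defined. The clean array is $X=\Xi A$. We identify a Hilbert–Schmidt operator $B$ on $\mathcal H$ with its kernel $t\mapsto B(t)$, so that $\|B\|^2=\int|B(t)|^2d\nu$.

Let $\mathbf g\in\mathcal E$ have independent standard normal entries, and let $w$ be the quadratic Wasserstein distance between their empirical law and $N(0,1)$. Bobkov and Ledoux (2019) show that $\mathbb Ew^2=O(n^{-1}\log\log n)$; we use only $\mathbb Ew^2\le Cn^{-1}\log n$. The quantile coupling, Jensen's inequality and (1) give
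$$\big||\mathbf g|-1\big|\le w,\qquad \big|(a_{\operatorname{rank}(g_i)})_i-\mathbf g\big|\le w,\qquad \langle\mathbf g,r\rangle\le\sigma_{\rm N}(r)+w|r|. \tag{A.1}$$
The first lemma makes the last inequality uniform over directions. It plays the role of the resilience conditions of Steinhardt *et al.* (2018).

**Lemma A.1.** *For a Hilbert–Schmidt operator $K$ into $\ell^2$, let $\omega(K)\ge0$ be the smallest number such that*
$$\langle\Xi Ky,r\rangle\le|Ky|\,\sigma_{\rm N}(r)+\omega(K)|y||r|\quad\text{for all }y,r.$$
*Then $|\Xi Ky|\le|Ky|+\omega(K)|y|$. Moreover, for $x>0$,*
$$\mathbb E\,\omega(K)\le\frac{\|K\|+C\|K\|_{\rm op}\sqrt{\log n}}{\sqrt n},\qquad \mathbb P\{\omega(K)>\mathbb E\,\omega(K)+x\}\le e^{-nx^2/(2\|K\|_{\rm op}^2)}.$$

PROOF. The first claim follows from $\sigma_{\rm N}(r)\le|r|$.

On $|y|,|r|\le1$, write $\beta=Ky$. Compare $\langle\Xi\beta,r\rangle$ with $|\beta|\langle\mathbf g,r\rangle+n^{-1/2}\sum_jg_j'\beta_j$, where the $g_j'$ are further independent standard normals. The increment variance of the second process exceeds that of the first by
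$$n^{-1}\big\{(|\beta|-|\beta'|)^2+2(1-\langle r,r'\rangle)(|\beta||\beta'|-\langle\beta,\beta'\rangle)\big\}\ge0.$$
Subtract $|\beta|\sigma_{\rm N}(r)$ from both processes. By the Sudakov–Fernique inequality, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum (Adler and Taylor, 2007, Theorem 2.2.3). With (A.1), this gives $\mathbb E\,\omega(K)\le\|K\|_{\rm op}\mathbb Ew+\|K\|/\sqrt n$.

The tail bound is Gaussian concentration, since $\omega(K)$ is $\|K\|_{\rm op}/\sqrt n$-Lipschitz in $(\xi_{ij})$. □

**Lemma A.2.** *There is a variable $\bar w\ge0$, depending only on $X$, with $\mathbb E\bar w^2\le Cn^{-1}\log n$, such that*
$$\|\widetilde Y-X\|_\sigma\le\Delta:=C\{\epsilon\log(1/\epsilon)+\bar w\}.$$
*If $\epsilon$ and $\bar w$ are at most a small absolute constant $c_0$, then $\|X\|\le2\|\widetilde Y\|\le4$.*

PROOF. Put $s(t)=|A(t)|$, so that $\int s^2d\nu=1$. Where $s(t)=0$, both $X(t)$ and $\widetilde Y(t)$ vanish. Elsewhere, let $w(t)$ be the distance $w$ for $\mathbf g=X(t)/s(t)$, and set $\bar w^2=\int s^2w^2d\nu$.

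Fix $t$. The contaminated quantile of order $v$ lies between the clean quantiles of orders $v\pm\epsilon$. Since $\Phi^{-1}$ is Lipschitz on $[1/8,7/8]$, we obtain $|\hat s-s|\le Cs(\epsilon+w)$.

Let $d\in\mathcal E$ be the difference between the normal scores of the contaminated ranks and those of the clean ranks, and let $h=\lfloor\epsilon n\rfloor$. If $h=0$, then $d=0$. Otherwise, the rank of an unaltered value moves by at most $h$. The unaltered values with clean ranks in $(h,n-h]$ therefore contribute to $\sum_i|d_i|$ at most
$$\sum_{j=h+1}^{n-h}(a_{j+h}-a_{j-h})=\sum_{j>n-2h}a_j-\sum_{j\le2h}a_j.$$
At most $3h$ indices remain. Any $3h$ of the numbers $|a_j|$ have sum at most $Cn\epsilon\sqrt{\log(1/\epsilon)}$. Hence $n^{-1}\sum_i|d_i|\le C\epsilon\sqrt{\log(1/\epsilon)}$.

Also $|d|\le2$, and $\mathbb E(|g|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$. Splitting $|g|$ in (1) at $x=2\sqrt{\log(1/\epsilon)}$ gives
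$$\sigma_{\rm N}(d)\le x\,n^{-1}\sum_i|d_i|+2\epsilon\le C\epsilon\log(1/\epsilon).$$
Together with (A.1), this shows that $\sigma_{\rm N}(\widetilde Y(t)-X(t))\le Cs\{\epsilon\log(1/\epsilon)+w\}$. By (A.1) again, $|\widetilde Y(t)|$ and $|X(t)|$ are both within $Cs(\epsilon+w)$ of $s$. Taking $L^2(\nu)$ norms proves both claims. □

PROOF OF THEOREM 3.1. Put $\tau=u_q/q$ and $D=\operatorname{diag}\{(\sqrt{\lambda_j}-\sqrt\tau)_+\}$. Let $K=\operatorname{diag}\{\min(1,\sqrt{\lambda_j/\tau})\}$, whose entries are read as $1\{\lambda_j>0\}$ when $\tau=0$. Then
$$\|K\|_{\rm op}\le1,\qquad \|K\|^2\le2q,\qquad A=K(D+\sqrt\tau I)V.$$
Let $\mathcal L$ have dimension $q$, and write $P=P_{\mathcal L}$, $Q=I-P$ and $u=\|AQ\|^2$. Then
$$AQ=B_0+KB,\qquad B_0=\sqrt\tau KV,\qquad B=DVQ-\sqrt\tau VP.$$
The operator $B_0$ does not depend on $\mathcal L$. Since $q\tau\le u$, both $\|B_0\|^2$ and $\|B\|^2$ are at most $2u$.

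*Step 1: the empirical residual is not too small.* Let $S=(\Xi K)^*\Xi K-K^2$. Then
$$\|XQ\|^2-u=\tau\operatorname{tr}S+2\sqrt\tau\langle SV,B\rangle+\langle B,SB\rangle.$$
Thus $\|XQ\|^2\ge(1-\zeta_1)u$ for every $\mathcal L$, where
$$\zeta_1=|\operatorname{tr}S|/q+3\|S\|/\sqrt q+2\|S\|_{\rm op}.$$
Direct calculation gives $\mathbb E(\operatorname{tr}S)^2\le4q/n$ and $\mathbb E\|S\|^2\le6q^2/n$. For Gaussian data with covariance $\Sigma$, the expected operator-norm error of the sample covariance is at most $C\{\sqrt{\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma/n}+\operatorname{tr}\Sigma/n\}$ (Koltchinskii and Lounici, 2017). Applying this to $\Sigma=K^2$ yields $\mathbb E\zeta_1\le C\delta_q$.

*Step 2: a uniform form of the inequality in Theorem 2.1.* Define $K_t(\alpha,y)=\alpha B_0(t)/|B_0(t)|+Ky$, with $0/0=0$, and put $\omega_t=\omega(K_t)$. By Lemma A.1 we can choose $\bar\omega=C\sqrt{(q+\log n)/n}$ so that $\mathbb P(\omega_t>\bar\omega)\le n^{-2}$. Then $\chi_t=(2+\omega_t)1\{\omega_t>\bar\omega\}$ satisfies $\mathbb E\chi_t^2\le C/n$.

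For almost every $t$, and all $\mathcal L$ and $r$,
$$\langle(XQ)(t),r\rangle\le|(AQ)(t)|\,\sigma_{\rm N}(r)+\big\{(\bar\omega+\omega(K))|B(t)|+(\bar\omega+\chi_t)|B_0(t)|\big\}|r|.$$
When $\omega_t\le\bar\omega$, this follows from the definition of $\omega_t$. Otherwise, apply the definition of $\omega(K)$ to $B(t)$, and use
$$|\Xi B_0(t)|\le(1+\omega_t)|B_0(t)|,\qquad |KB(t)|\le|(AQ)(t)|+|B_0(t)|.$$
Integrating and using the Cauchy–Schwarz inequality, we obtain, for all $\mathcal L$ and all arrays $R$,
$$\langle XQ,R\rangle\le\sqrt u\,(\|R\|_\sigma+\zeta_2\|R\|). \tag{A.2}$$
Here
$$\zeta_2=\sqrt2\,\Big\{2\bar\omega+\omega(K)+\|B_0\|^{-1}\Big(\int\chi_t^2|B_0(t)|^2d\nu\Big)^{1/2}\Big\},$$
with the last term omitted if $B_0=0$. Thus $\mathbb E\zeta_2\le C\delta_q$.

*Step 3: conclusion.* Suppose that $\bar w\le c_0$, and let $P_q$ project onto $\phi_1,\dots,\phi_q$. By Lemma A.2, $XP_q$ is feasible in (2). Hence $R=X-\widehat Z$ satisfies $\|R\|\le8$ and $\|R\|_\sigma\le\|X(I-P_q)\|+2\Delta$.

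For $\mathcal L=\widehat{\mathcal L}_{\rm S}$ we have $\widehat ZQ=0$, so $\|XQ\|^2=\langle XQ,R\rangle$. Step 1, (A.2) and $u\le1$ give
$$\sqrt u\le\|X(I-P_q)\|+2\Delta+\zeta_1+8\zeta_2.$$
If $\bar w>c_0$, then $\sqrt u\le\bar w/c_0$. Take expectations and use $\mathbb E\|X(I-P_q)\|^2=u_q$. □

PROOF OF THEOREM 4.1. Write $s_j=\lambda_j^{1/2}$, $S=\sum_{j\le m}s_j$ and $W=\widehat W$.

*Step 1: the clean sample.* Split $A$ into its first $m$ rows $A_1$ and the remainder $A_2$, and put $\Gamma_l=A_l^*A_l$. Let $G:\mathbb R^m\to\mathcal E$ consist of the first $m$ columns of $\Xi$. Define
$$O=G(G^*G)^{-1/2},\qquad \Pi=OO^*,\qquad X^{(1)}=OA_1,\qquad X^{(2)}=(I-\Pi)\,\Xi A_2.$$
Then $X-X^{(1)}-X^{(2)}=\Pi X-X^{(1)}=(G-O)A_1+\Pi\,\Xi A_2$. Call its norm $e_0$. The last two terms are orthogonal. Since $(\sqrt x-1)^2\le(x-1)^2$ and $\mathbb E(G^*G-I)^2=(m+1)I/n$, and since $\Pi$ is independent of $\Xi A_2$, we have $\mathbb Ee_0^2\le(m+1)/n$.

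Let $\omega_1$ be the quantity of Lemma A.1 for the inclusion $\mathbb R^m\subset\ell^2$, and let $\omega_2=\omega(A_2)$. As $\|A_2\|_{\rm op}^2\le1/m$, the variable
$$\eta=\Delta+e_0+\omega_1+\sqrt m\,\omega_2+n^{-1/2}$$
satisfies $\mathbb E\eta^2\le C\delta_m^2$.

The least singular value of $G$ is below $1-\sqrt{m/n}-x$ with probability at most $e^{-nx^2/2}$ (Davidson and Szarek, 2001). We may therefore work on the event that it is at least $2/3$ and that $\bar w\le c_0$. The complement has probability at most $C\delta_m^2$.

On this event $|\Pi r|\le\frac32|G^*r|$. Lemma A.1 then gives, for all arrays $R$ and all $v\in\mathcal H$,
$$\|\Pi R\|\le\tfrac32(\|R\|_\sigma+\omega_1\|R\|),\qquad |X^{(2)}v|\le|A_2v|+\omega_2|v|. \tag{A.3}$$
The operators $X^{(1)}$ and $X^{(2)}$ have orthogonal ranges and orthogonal row spaces. The first has singular values $s_1,\dots,s_m$, and the second has operator norm at most $s_m+\omega_2$. Hence
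$$\langle W,X\rangle\le\|X\|_{(m)}\le S+m\omega_2+\sqrt m\,e_0\le S+\sqrt m\,\eta. \tag{A.4}$$

*Step 2: the fit is close to the clean sample.* Put $d=\|X-\widehat Z\|_\sigma$ and $e=\|\Pi\widehat Z-X^{(1)}\|$. Since $\|X-\widehat Z\|\le8$, (A.3) gives $e\le\frac32d+C\eta$. The array $X$ is feasible in (3), so (4) gives
$$\|\widehat Z\|_{(m)}+2\sqrt m\,d\le\langle W,X\rangle+C\sqrt m\,\eta.$$
Also $\|\widehat Z\|_{(m)}\ge\|\Pi\widehat Z\|_{(m)}\ge S-\sqrt m\,e$. With (A.4), these inequalities yield $2d\le\frac32d+C\eta$. Therefore
$$e\le C\eta,\qquad \|\widehat Z\|_{(m)}\le S+C\sqrt m\,\eta,\qquad \langle W,X\rangle\ge S-C\sqrt m\,\eta. \tag{A.5}$$

Let $z_j$ and $z_j'$ be the singular values of $\widehat Z$ and $\Pi\widehat Z$, and put $\tau=z_m$. We have $z_j'\le z_j$, and Mirsky's inequality gives $\sum_{j\le m}|z_j'-s_j|\le\sqrt m\,e$. Thus
$$\sum_{j\le m}(\tau-s_j)_+\le\sum_{j\le m}(z_j-z_j')+\sum_{j\le m}|z_j'-s_j|\le C\sqrt m\,\eta. \tag{A.6}$$

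*Step 3: complementarity.* Let $\widehat Zv_j=z_jx_j$ be a singular value decomposition. Write $\widehat Z=Z'+Z''$, where
$$Z'=\sum_{j\le m}b_j\,x_j\otimes v_j,\qquad b_j=z_j-\tau,\qquad \|Z''\|_{\rm op}\le\tau.$$
By (4), $\langle W,\widehat Z\rangle\ge\sum_jb_j+m\tau-2n^{-2}$, while $\langle W,Z''\rangle\le m\tau$. So the nonnegative numbers $\kappa_j=1-\langle x_j,Wv_j\rangle$ satisfy $\sum_jb_j\kappa_j\le2n^{-2}$.

Since $\|W\|_{\rm op}\le1$ and $M\succeq W^*W$, both $|x_j-Wv_j|^2$ and $\langle v_j,(I-M)v_j\rangle$ are at most $2\kappa_j$. We also have $b_j\le4$ and $\tau^2\sum_jb_j\le\tau\|\widehat Z\|^2\le64$. It follows that
$$\|Z'(I-M)^{1/2}\|\le C/n,\qquad |\langle Z''-\tau W,\Pi Z'\rangle|\le\tau\sum_jb_j\sqrt{2\kappa_j}\le C/n. \tag{A.7}$$

*Step 4: the prediction error.* Put
$$F=X^{(1)}-\Pi Z',\qquad \beta=\langle W,\Pi Z'\rangle,\qquad y=\big\{\|FM^{1/2}\|^2+\operatorname{tr}(M\Gamma_2)\big\}^{1/2}.$$
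Since $X^{(1)*}X^{(1)}=\Gamma_1$, $\|F\|\le5$ and $1/n\le\eta^2$, the first bound in (A.7) gives
$$\operatorname{tr}\{(I-M)\Gamma\}\le u_m+\|F\|^2-y^2+C\eta^2. \tag{A.8}$$

To bound $\|F\|$, note that $\|F-\Pi Z''\|=e$. Hence
$$\|F\|^2=e^2+\big\{2\langle\Pi Z'',X^{(1)}\rangle-\|\Pi Z''\|^2\big\}-2\langle Z'',\Pi Z'\rangle.$$
By von Neumann's trace inequality, the term in braces is at most
$$\sum_{j\le m}\max_{0\le x\le\tau}(2xs_j-x^2)=2\tau S-m\tau^2+\sum_{j\le m}(\tau-s_j)_+^2.$$
Using $(\tau-s_j)_+^2\le\tau(\tau-s_j)_+$ and (A.5)–(A.7), we get
$$\|F\|^2\le2\tau(S-\beta)-m\tau^2+C\tau\sqrt m\,\eta+C\eta^2. \tag{A.9}$$

To bound $y$, note that the polar decomposition of $W$ gives $\langle W,R\rangle\le\sqrt m\,\|RM^{1/2}\|$ for every $R$. The ranges of $F$ and $X^{(2)}$ are orthogonal. Applying (A.3) to the eigenfunctions of $M$ gives $\|X^{(2)}M^{1/2}\|\le\sqrt{\operatorname{tr}(M\Gamma_2)}+\sqrt m\,\omega_2$. By (A.5), therefore,
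$$\sqrt m\,y\ge\langle W,F+X^{(2)}\rangle-m\omega_2\ge S-\beta-C\sqrt m\,\eta,$$
and so
$$y^2\ge2\tau\sqrt m\,y-m\tau^2\ge2\tau(S-\beta)-m\tau^2-C\tau\sqrt m\,\eta. \tag{A.10}$$

The leading terms of (A.9) and (A.10) cancel in (A.8), which leaves
$$\operatorname{tr}\{(I-M)\Gamma\}\le u_m+C\tau\sqrt m\,\eta+C\eta^2.$$
By (A.6) and the Cauchy–Schwarz inequality,
$$(m-q)\tau\le\sqrt{(m-q)(u_q-u_m)}+C\sqrt m\,\eta.$$
Finally, the mean of $u(\widehat{\mathcal L}_{\rm C})$ over the rounding is at most $\operatorname{tr}\{(I-M)\Gamma\}$. Taking expectations proves the first bound, and (5) follows from $2ab\le a^2+b^2$. □

### A.3 Lower bounds

In this subsection vector norms are the usual Euclidean ones. Couplings that change few coordinates were used for cellwise lower bounds on means by Liu *et al.* (2021). We need one between Gaussian laws of different ranks.

**Lemma A.3.** *For all sufficiently small $\epsilon>0$ there are integers $1\le k\le10^{-3}\log(1/\epsilon)$ and $k<p\le8k/\epsilon$, an orthogonal projection $Q=I-P$ of rank $k$ in $\mathbb R^p$, and $0<\theta\le1$, such that:*

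*(i) $k\theta^2/p\ge c\,\epsilon^2\log^2(1/\epsilon)$;*

*(ii) there is a coupling of $x\sim N(0,P+\theta^2Q)$ and $x'\sim N(0,P)$ with $\mathbb P(x_j\ne x_j')\le\epsilon$ for every $j$.*

PROOF. *Step 1: the design.* Put
$$k=\lfloor10^{-3}\log(1/\epsilon)\rfloor,\qquad \alpha=10^{-3}\sqrt{\log(1/\epsilon)},\qquad J=\lceil\epsilon^{-0.005}\rceil.$$
Let $v_j=1+\lfloor\log_2(k/j)\rfloor$ for $j\le k$, and let $\mathcal S$ be the orbit of $v$ under signed permutations. For each integer $l\ge0$, at most $k2^{-l}$ entries of $v$ exceed $l$. Hence $\sum_jv_j\le2k$, $k\le|v|^2\le6k$ and $|\mathcal S|\le2^k\binom{2k}k\le8^k$.

Take $J$ blocks for each element of $\mathcal S$, giving $B=J|\mathcal S|$ blocks. Let $s_b\in\mathcal S$ be the label of block $b$. Give each block $N=\lceil7k/(B\epsilon)\rceil$ cells, and put $p=BN$. For small $\epsilon$,
$$7k/\epsilon\le p\le8k/\epsilon,\qquad N\ge\epsilon^{-0.99},\qquad k\le B\le N^{0.01},\qquad \alpha\le0.002\sqrt{\log N}.$$

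Define $Hx=\sum_{b,i}x_{bi}s_b$, and let $P$ project onto $L=\ker H$. By symmetry, $HH^{\rm T}=(p|v|^2/k)I_k$. Let $z\sim N_p(0,I)$ and $g\sim N_k(0,I)$ be independent, and set
$$x=Pz+k\alpha\,H^{\rm T}(HH^{\rm T})^{-1}g.$$
Then $x\sim N(0,P+\theta^2Q)$ with $\theta^2=k^3\alpha^2/(p|v|^2)\le1$. Moreover $k\theta^2/p\ge k\alpha^2\epsilon^2/384$, which proves (i).

*Step 2: a sparse representation of $g$.* Let $\varrho=1+\log(k^{-1}\sum_je^{|g_j|})$. Jensen's inequality gives $\mathbb E\varrho\le3$, and Markov's inequality gives $\mathbb P(k\varrho>J)\le Ce^{-J/k}\le1/p$.

The $j$th largest of the $|g_i|$ is at most $\log(k/j)+\varrho-1\le\varrho v_j$. Thus $g/\varrho$ lies in the convex hull of $\mathcal S$. By Carathéodory's theorem, $k\alpha g=\sum_s\gamma_ss$ with $\gamma_s\ge0$, $\sum_s\gamma_s=k\alpha\varrho$, and at most $k+1$ nonzero terms.

If $k\varrho\le J$, divide each $\gamma_s$ equally among $\lceil\gamma_s/\alpha\rceil$ blocks with label $s$. This gives $h\in\mathbb R^B$ with
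$$|h_b|\le\alpha,\qquad \sum_bh_bs_b=k\alpha g.$$
If $k\varrho>J$, put $h=0$. The expected number of nonzero entries of $h$ is at most $3k+k+1\le5k$.

Now apply to $(g,h)$ a uniformly random signed permutation, which acts on $g$ and on the labels. Also apply a random cyclic shift of the $J$ copies, and multiply both $g$ and $h$ by a common random sign. All the properties above are preserved. In addition, $h$ and $-h$ have the same law, and $\mathbb P(h_b\ne0)\le5k/B$ for every $b$.

*Step 3: moving one cell in each block.* Condition on $h$. Let $h^\circ_{bi}=h_b/N$ and $\tilde x=Pz+Qh^\circ$, so that $\tilde x=x$ unless $k\varrho>J$. Independently in each block, select a cell $i_b$ with probability proportional to $\exp(h_b\tilde x_{bi}/2)$, and subtract $h_b$ from it. These weights are square roots of density ratios, as in the locally balanced proposals of Zanella (2020).

The resulting vector $y$ lies in $L$. By exchangeability within blocks,
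$$\mathbb P(x_{bi}\ne y_{bi})\le(5k+1)/p. \tag{A.11}$$
Let $\gamma=N(0,P)$. Summing over the selected cells shows that, given $h$, the density of $y$ with respect to $\gamma$ is
$$D_h(y)=e^{|Qh^\circ|^2/2}\prod_b\sum_{i=1}^N\frac{e^{-h_by_{bi}/2}}{\sum_le^{h_by_{bl}/2}+(e^{h_b^2/2}-1)e^{h_by_{bi}/2}}.$$

Let $\mathcal G_h=\mathcal G_{-h}$ be the set of $y\in L$ such that $\|y\|_\infty\le6\sqrt{\log N}$ and, for all $b$ and both signs,
$$\Big|N^{-1}\sum_i\exp(\pm h_by_{bi}/2-h_b^2/8)-1\Big|\le N^{-0.4}. \tag{A.12}$$
We claim that both $Pz$ and $y$ lie in $\mathcal G_h$ with probability $1-O(N^{-5})$, uniformly in $h$.

Indeed, with that probability $\|z\|_\infty\le5\sqrt{\log N}$, $\|Qz\|_\infty\le N^{-0.49}$, and $z$ satisfies (A.12) with $N^{-0.45}$ on the right. The first two statements are normal tail bounds, using $Q_{jj}=k/p\le1/N$. The third is Hoeffding's inequality after truncation at $|z_{bi}|\le5\sqrt{\log N}$. This truncation bounds the summands by $N^{0.005}$ and changes their mean by $O(N^{-12})$.

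Also $|Qh^\circ|\le\alpha\sqrt{B/N}\le N^{-0.49}$. So $Pz$ and $y$ differ from $z$ by at most $2N^{-0.49}$ in each cell, apart from one further change of size at most $\alpha$ in each block. These changes alter the averages in (A.12) by $O(\alpha N^{-0.49}+N^{-0.99})$, which proves the claim.

On $\mathcal G_h$, the second term of each denominator in $D_h$ is at most $N^{-0.99}$ times the first. Therefore
$$D_h(y)=\{1+O(N^{-0.98})\}\,e^{\ell_h(y)},\qquad \ell_h(y)=\sum_b\log\frac{\sum_ie^{-h_by_{bi}/2}}{\sum_ie^{h_by_{bi}/2}}.$$
We have $\ell_{-h}=-\ell_h$, and (A.12) gives $|\ell_h|\le3N^{-0.39}$. The first-order terms thus cancel:
$$\tfrac12(D_h+D_{-h})=1+O(N^{-0.78})\quad\text{on }\mathcal G_h. \tag{A.13}$$

*Step 4: a variance bound on $L$.* Let $d_{\rm H}$ count the coordinates in which two vectors differ. We show that every measurable $f:L\to\mathbb R$ that is 1-Lipschitz for $d_{\rm H}$ satisfies
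$$\operatorname{Var}_\gamma f\le NB^2. \tag{A.14}$$

Choose two distinct cells $i_b,i_b'$ uniformly in each block. Let $R$ be the orthogonal projection of $L$ onto its vectors supported on these cells, and let $R_0$ project $\mathbb R^B$ onto $\{\beta:\sum_b\beta_bs_b=0\}$. For $y\in L$,
$$|Ry|^2=\tfrac12\sum_b(y_{bi_b}-y_{bi_b'})^2+2\,\big|R_0\big((y_{bi_b}+y_{bi_b'})/2\big)_b\big|^2.$$
The vector $\bar y$ of block means is fixed by $R_0$. Jensen's inequality gives
$$\mathbb E|Ry|^2\ge\frac1{N-1}\sum_{b,i}(y_{bi}-\bar y_b)^2+2|\bar y|^2\ge\frac{|y|^2}N.$$

We now use the Hermite expansion, as Amit (1996) does for Gaussian Gibbs samplers. Under $\gamma$, conditioning on $(I-R)y$ acts on the coefficient tensor of degree $d\ge1$ as $(I-R)^{\otimes d}$. Since $I-(I-R)^{\otimes d}\succeq R\otimes I^{\otimes(d-1)}$, averaging over $R$ gives
$$\operatorname{Var}_\gamma f\le N\,\mathbb E\operatorname{Var}_\gamma\{f\mid(I-R)y\}.$$
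Given $(I-R)y$, only $2B$ cells vary, so the conditional variance is at most $B^2$. This proves (A.14).

*Step 5: an exact coupling.* Centre such an $f$ under $\gamma$, so that $|f|\le p$. For the vector $y$ of Step 3, the symmetry of $h$, (A.13) and (A.14) give
$$|\mathbb Ef(y)|\le CN^{-0.78}B\sqrt N+CpN^{-5}\le CN^{-0.27}.$$
For a lower semicontinuous metric on a Polish space, the least expected distance over couplings of two laws equals the largest difference of expectations over 1-Lipschitz functions (Villani, 2003, Theorem 1.14). Hence $y$ can be coupled with $x'\sim\gamma$ so that $\mathbb E\,d_{\rm H}(y,x')\le CN^{-0.27}$.

Both laws are invariant under permutations within blocks. Averaging the coupling over these permutations gives $\mathbb P(y_{bi}\ne x_{bi}')\le CN^{-1.27}\le1/p$. Gluing it to the coupling in (A.11) gives $\mathbb P(x_{bi}\ne x_{bi}')\le7k/p\le\epsilon$. □

PROOF OF THEOREM 3.2. We construct finite-dimensional examples. They embed in larger Euclidean spaces by adding zero coordinates, and in $L^2[0,1]$ as step functions on equal intervals.

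Suppose that a coupling changes each coordinate with probability at most $\epsilon/2$. Applied independently to $n$ observations, it gives an $\epsilon$-contamination with probability tending to one. When it does not, the adversary leaves the sample unchanged. Since the losses are bounded, this exception does not affect the limits.

(a) Apply Lemma A.3 at level $\epsilon/2$. Then $2p\le\epsilon^{-1}\log(1/\epsilon)\le q$. Write $q=r(2p-k)+r'$ with $r\ge1$ and $0\le r'<2p-k$. With $\Sigma=P+\theta^2Q$, let
$$\Gamma=(P\oplus\Sigma)^{\oplus r}\oplus I_{r'},\qquad \Gamma'=(\Sigma\oplus P)^{\oplus r}\oplus I_{r'}.$$
Both act on a space of dimension $q+rk\le2q$ and have rank $q$. Their common trace is at most $q\le4pr$. Since $\Gamma+\Gamma'\succeq\theta^2I$ on that space, every $\mathcal L$ of dimension $q$ satisfies
$$u_\Gamma(\mathcal L)+u_{\Gamma'}(\mathcal L)\ge\frac{rk\theta^2}{4pr}\ge c\,\epsilon^2\log^2(1/\epsilon).$$
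By the lemma, a sample from $N(0,\Gamma)$ can be contaminated into a sample from $N(0,\Gamma')$. On these common data, the two root losses sum to at least $c\,\epsilon\log(1/\epsilon)$, which proves (a).

(b) Take $p\ge4m/\epsilon^2$. For $v\in\{-1,1\}^p$, let $x=z+\epsilon gv$, where $z\sim N_p(0,I)$ and $g\sim N(0,1)$ are independent. Thus $\Gamma=I+\epsilon^2vv^{\rm T}$.

Given $g$, couple each coordinate of $x$ maximally, and independently of the others, with a standard normal variable. A coordinate changes with probability at most $\epsilon\,\mathbb E|g|/\sqrt{2\pi}=\epsilon/\pi$. The observed law is then $N_p(0,I)$ for every $v$.

For a fixed $\mathcal L$ of dimension $m$, the average of $|P_{\mathcal L}v|^2$ over $v$ is at most $m$. Since $u_q\le u_1$, the average of $u(\mathcal L)-u_q$ over $v$ is at least
$$\frac{\epsilon^2p-m-\epsilon^2m}{p(1+\epsilon^2)}\ge\frac{\epsilon^2}4.\qquad\square$$
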